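\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ol}{\overline}
\newcommand{\Dm}{\Diamond}
\newcommand{\lr}{\leftrightarrow}

\begin{document}

\title{From $\mathsf{K5}$ to $\mathsf{S5}$: Doubly Exponential Lower Bounds for Nested Uniform Lyndon Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Nested Uniform Lyndon Interpolation}
\institute{}
\maketitle

\begin{abstract}
We study the size of uniform Lyndon interpolants, measured by the number of distinct subformulas, in $\mathsf{K5}$, $\mathsf{KD5}$, $\mathsf{K45}$, $\mathsf{KD45}$, $\mathsf{KB5}$, and $\mathsf{S5}$. In each of these logics, eliminating one literal existentially and then another universally from a formula of length $O(n)$ can require size $2^{2^{\Omega(n)}}$. The bound is unconditional, and no sequence of eliminations requires more than $2^{2^{O(n)}}$. If polarities are ignored, our example has an equivalent of size $2^{O(n)}$. We also determine, up to a polynomial factor, the worst-case cost of eliminating one literal from a formula with $m$ modal subformulas, counted up to negation. It is $3^m$ for $\mathsf{K5}$ and $\mathsf{KD5}$, and $2^m$ for the other four logics.
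\end{abstract}

\section{Introduction}

A logic with the uniform interpolation property (UIP) can express quantification over its own atoms. This was the point of the theorem of Pitts~\cite{Pitts}, who interpreted second-order intuitionistic propositional logic by replacing quantifiers, one after another, with uniform interpolants. Kurahashi's uniform Lyndon interpolation property (ULIP)~\cite{Kur} refines these quantifiers: they may remove one polarity of an atom, and they never introduce a polarity absent from the input.

For $\mathsf{K5}$, $\mathsf{KD5}$, $\mathsf{K45}$, $\mathsf{KD45}$, $\mathsf{KB5}$, and $\mathsf{S5}$, Kurahashi obtains interpolants by brute force. These logics are locally tabular, so one can conjoin all consequences in the permitted literals. Van der Giessen, Jalali, and Kuznets~\cite{GJK} gave layered sequent calculi for the six logics, with proof search of optimal complexity. For $\mathsf{K5}$ they extracted an algorithm that computes the interpolant $\forall\ell\,\phi$, and dually $\exists\ell\,\phi$, for one literal~$\ell$. We ask how small the output of this, or any other, algorithm can be made.

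The closest work on this question is by ten Cate, Kuijer, and Wolter~\cite{CKW}. They prove exponential lower bounds on interpolants for a wide class of non-tabular logics, including $\mathsf{S5}$, where a single exponential is also an upper bound. Larger blow-ups are known for description logic terminologies~\cite{LW} and for refinement quantifiers over~$\mathsf K$~\cite{RML}, where models can be arbitrarily deep. A rooted $\mathsf{K5}$-model has at most one cluster above its root, and we know of no earlier superexponential lower bound on nested interpolants for the six logics.

Our main result, Theorem~\ref{thm:two}, is that two eliminations already reach the worst possible order of growth. There are formulas $\phi_n$ of length $O(n)$ for which $\forall q\,\exists p\,\phi_n$ requires size $2^{2^{\Omega(n)}}$ in all six logics. The second exponential is caused by the Lyndon condition on a single atom: without that condition, size $2^{O(n)}$ suffices. An analogous bound for the UIP would separate complexity classes. Indeed, ordinary uniform interpolants with a fixed number $d\ge2$ of quantifier blocks always have equivalents of size $2^{O(n)}$ iff $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:barrier}). With two blocks of Lyndon quantifiers, a formula of length $k^{O(1)}$ can even yield an interpolant in $k+1$ atoms that requires length $2^{\Omega(2^k/k)}$, while listing all its models takes $2^{O(2^k)}$ (Theorem~\ref{thm:blocks}).

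For one literal we find the base of the exponential, in terms of the number of modal subformulas (Sect.~\ref{sec:one}). It is $3$ for $\mathsf{K5}$ and $\mathsf{KD5}$, the logics whose sequents in~\cite{GJK} have two layers, and $2$ for the others. In all six logics, a formula of size $O(n)$ can need an interpolant of size $2^n-1$ even though it is equivalent to that interpolant. Thus, the passage from monotone to positive formulas, whose possibility is studied in~\cite{Dvo}, costs a full exponential for a single atom. Tardos's function~\cite{Tar} gives a gap of the weaker form $2^{n^{\Omega(1)}}$.

The bounds for one literal are elementary. The doubly exponential bounds are reductions to theorems on monotone computation by G\"o\"os et al.~\cite{GKRS} and by Pitassi and Robere~\cite{PR}. Monotone circuits were used for modal lower bounds before, notably in proof complexity~\cite{Hru}. Our construction makes a short formula describe a monotone function of exponentially many bits. Coding a long string by a set of valuations is familiar from the complexity of Boolean algebras~\cite{Koz}. Here both the string and the pointers into it are coded by one literal each.

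\section{Preliminaries}

We use the language of~\cite{GJK}. Formulas are built from \emph{literals} $p,\ol p,\dots$ and $\top,\bot$ by $\wedge,\vee,\Box,\Dm$. Negation $\ol\phi$ is defined by De Morgan duality, and $\to$, $\lr$, and exclusive disjunction $\oplus$ are abbreviations. We write $\Lit(\phi)$ for the set of literals occurring in~$\phi$. Throughout, $\Lambda$ is a finite set of literals, and $\phi$ is \emph{$\Lambda$-free} iff $\Lit(\phi)\cap\Lambda=\emptyset$. We omit braces around singletons. A formula is \emph{modal} iff it begins with $\Box$ or $\Dm$.

The \emph{size} $|\phi|$ is the number of distinct subformulas of $\phi$, as in~\cite{CKW}. The \emph{length} $\|\phi\|$ is the number of nodes in its syntax tree. By $m(\phi)$ we denote the number of distinct formulas $\Dm\alpha$ such that $\Dm\alpha$ or $\Box\ol\alpha$ is a subformula of~$\phi$. Thus, $m(\phi)\le|\phi|\le\|\phi\|$.

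Let $\Lg$ be any of the logics in Table~\ref{tab}. Since worlds of a cluster with the same valuation are indistinguishable, we record only valuations.

\begin{definition}[Models]
A \emph{valuation} is a finite set of atoms. A \emph{model} is a triple $\M=(t,A,C)$, where $t$ is a valuation and $A\subseteq C$ are finite sets of valuations such that $A=\emptyset$ iff $C=\emptyset$. Literals are evaluated in~$t$, the Boolean clauses are as usual, and
\begin{align*}
(t,A,C)\vDash\Dm\phi&\quad\text{iff}\quad(a,C,C)\vDash\phi\text{ for some }a\in A,\\
(t,A,C)\vDash\Box\phi&\quad\text{iff}\quad(a,C,C)\vDash\phi\text{ for all }a\in A.
\end{align*}
An \emph{$\Lg$-model} is a model that meets the condition for\/ $\Lg$ in Table~\ref{tab}.
\end{definition}

\begin{table}[t]
\centering
\setlength{\tabcolsep}{10pt}
\begin{tabular}{|c|c|c|}
\hline
Logic $\Lg$ & Condition on $(t,A,C)$ & Base $b_\Lg$\\
\hline
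$\mathsf{K5}$ & none & 3\\
$\mathsf{KD5}$ & $C\ne\emptyset$ & 3\\
\hline
$\mathsf{K45}$ & $A=C$ & 2\\
$\mathsf{KD45}$ & $A=C\ne\emptyset$ & 2\\
$\mathsf{KB5}$ & $t\in A=C$ or $A=C=\emptyset$ & 2\\
$\mathsf{S5}$ & $t\in A=C$ & 2\\
\hline
\end{tabular}
\medskip
\caption{The six logics. The last four are called \emph{one-layer logics}.}\label{tab}
\end{table}

Here $t$ describes the root, $A$ its successors, and $C$ the cluster. The completeness theorems collected in~\cite[Sect.~2]{GJK} amount to saying that $\vdash_\Lg\phi$ iff $\phi$ holds in all $\Lg$-models. Equivalence always means equivalence in~$\Lg$. Every $\mathsf{S5}$-model is an $\Lg$-model. The truth of a modal formula $\mu$ does not depend on~$t$, and we write $C\vDash\mu$ for $(t,C,C)\vDash\mu$. Applying one function to all valuations of an $\Lg$-model gives an $\Lg$-model. In particular, models can be restricted to the atoms under consideration.

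\begin{definition}[Interpolants]\label{def:int}
A \emph{uniform Lyndon post-interpolant} $\exists\Lambda\,\phi$ is a formula $\theta$ such that
\begin{enumerate}
\item $\Lit(\theta)\subseteq\Lit(\phi)\setminus\Lambda$;
\item $\vdash_\Lg\phi\to\theta$;
\item $\vdash_\Lg\theta\to\psi$ for every $\Lambda$-free $\psi$ with\/ $\vdash_\Lg\phi\to\psi$.
\end{enumerate}
A \emph{pre-interpolant}\/ $\forall\Lambda\,\phi$ is defined by reversing the implications.
\end{definition}

Interpolants are unique up to equivalence, and $\forall\Lambda\,\phi$ is the negation of $\exists\ol\Lambda\,\ol\phi$. Like quantifiers merge: $\exists\Lambda\,\exists\Lambda'\phi$ satisfies the definition of $\exists(\Lambda\cup\Lambda')\phi$. For a set $Y$ of atoms, let $\pm Y=Y\cup\ol Y$. An \emph{ordinary} uniform interpolant is any equivalent of $\exists{\pm}Y\phi$, or of $\forall{\pm}Y\phi$, in the atoms of $\phi$ outside~$Y$, whatever their polarities.

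The following order is the form that bisimulation modulo literals~\cite{GJK,Kur} takes for our models.

\begin{definition}[Literal order]
For valuations, $u\le_\Lambda v$ iff every literal that is true in $v$ and false in $u$ belongs to~$\Lambda$. For sets, $A\le_\Lambda B$ iff every element of $A$ lies below an element of $B$ and every element of $B$ lies above an element of~$A$. Models are compared componentwise.
\end{definition}

\begin{lemma}\label{lem:sem}
Let $\M$ and $\N$ range over\/ $\Lg$-models.
\begin{enumerate}
\item If $\theta$ is $\Lambda$-free, $\M\le_\Lambda\N$, and $\N\vDash\theta$, then $\M\vDash\theta$.
\item Interpolants exist, and
\begin{align*}
\M\vDash\exists\Lambda\,\phi&\quad\text{iff}\quad\N\vDash\phi\text{ for some }\N\ge_\Lambda\M,\\
\M\vDash\forall\Lambda\,\phi&\quad\text{iff}\quad\N\vDash\phi\text{ for all }\N\le_\Lambda\M.
\end{align*}
\item They can be chosen of size $2^{O(|\phi|)}$, and of size $O\bigl(b_\Lg^{m(\phi)}|\phi|\bigr)$ if $\Lambda$ is a singleton.
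\end{enumerate}
\end{lemma}

The proof, given in the Appendix, adapts the normal-form approach to forgetting in $\mathsf{S5}$ (see, e.g.,~\cite{BFM}).

\begin{example}
The quantifier $\exists p$ may duplicate valuations and switch $p$ on, while $\forall p$ may duplicate them and switch $p$ off. Thus, $\exists p\,(\Dm p\wedge\Dm\ol p)$ is equivalent to $\Dm\ol p$: a successor without $p$ can be given a twin with~$p$.
\end{example}

\section{Eliminating One Literal}\label{sec:one}

In propositional logic, eliminating one literal increases size only by a constant factor. We show that, for the six logics, the bases in Lemma~\ref{lem:sem}(3) cannot be lowered. Like the exponential lower bounds for $\mathsf K$ (see~\cite[Sect.~9]{Six}), both arguments use the fact that modal subformulas cannot inspect the root.

\begin{theorem}\label{thm:pos}
For each $n\ge1$ there is a formula $\chi_n$ of size $O(n)$ that is equivalent to both\/ $\forall\ol p\,\chi_n$ and\/ $\exists\ol p\,\chi_n$, while every $\ol p$-free equivalent $\theta$ of $\chi_n$ has $m(\theta)\ge2^n-1$. For the one-layer logics, $m(\chi_n)=n$.
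\end{theorem}

\begin{proof}
For a valuation $a$, let $\#a$ be the number whose binary digits are the values of $x_1,\dots,x_n$ in $a$, most significant first. Let
\[
h(C)=\max\bigl(\{0\}\cup\{\#a\mid a\in C,\ p\in a\}\bigr).
\]
We compute $h(C)$ by binary search. Put
\[
\gamma_0=p,\qquad \beta_i=\Dm(\gamma_{i-1}\wedge x_i),\qquad\gamma_i=\gamma_{i-1}\wedge(x_i\vee\ol{\beta_i}).
\]
Then $C\vDash\beta_i$ iff the $i$th digit of $h(C)$ is~$1$. This is clear if no member of $C$ contains~$p$. Otherwise it follows by induction on~$i$, together with the statement that, for $a\in C$, we have $(a,C,C)\vDash\gamma_i$ iff $p\in a$ and the first $i$ digits of $\#a$ and $h(C)$ agree.

Let $\beta_i'=\beta_i$ for the one-layer logics, and $\beta'_i=\Dm\beta_i$ for the other two. In both cases an $\Lg$-model $(t,A,C)$ satisfies $\beta_i'$ iff $C\vDash\beta_i$. Define
\[
\lambda_{n+1}=\top,\qquad
\lambda_i=(\ol{x_i}\wedge\beta'_i)\vee\bigl((\ol{x_i}\vee\beta_i')\wedge\lambda_{i+1}\bigr),\qquad\chi_n=\lambda_1.
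\]
Each index $i$ contributes a bounded number of subformulas and their negations, so $|\chi_n|=O(n)$. For the one-layer logics, $m(\chi_n)$ counts exactly the~$\beta_i$. By construction,
\[
(t,A,C)\vDash\chi_n\quad\text{iff}\quad\#t\le h(C).
\]
Switching $p$ on cannot decrease $h(C)$. By Lemma~\ref{lem:sem}(2), $\chi_n$ is therefore equivalent to both interpolants.

Let $\theta$ be a $\ol p$-free equivalent. For $j<2^n$, let $a_j\subseteq\{x_1,\dots,x_n\}$ have $\#a_j=j$, and put
\[
C_j=\{a_i\mid i<2^n\}\cup\{a_i\cup\{p\}\mid i\le j\}.
\]
Then $h(C_j)=j$. For $j<2^n-1$, the $\mathsf{S5}$-models $(a_{j+1},C_j,C_j)$ and $(a_{j+1},C_{j+1},C_{j+1})$ have the same root but disagree on~$\theta$. Hence, some modal subformula of $\theta$ changes its value between $C_j$ and $C_{j+1}$. On the other hand, $C_{j+1}\le_{\ol p}C_j$. By Lemma~\ref{lem:sem}(1), each modal subformula of $\theta$ changes its value at most once along the sequence, and its negation changes at the same place. So $m(\theta)\ge2^n-1$.\qed
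\end{proof}

With two layers, a formula $\Dm\alpha$ has three possible states: it is witnessed in $A$, witnessed only in $C\setminus A$, or not witnessed. An interpolant may have to pay for all three.

\begin{theorem}\label{thm:three}
Let\/ $\Lg$ be\/ $\mathsf{K5}$ or\/ $\mathsf{KD5}$. For each $n\ge1$ there is a formula $\xi_n$ of length $O(n)$ with $m(\xi_n)=n+2$ such that every formula $\theta$ equivalent to\/ $\exists p\,\xi_n$, or to\/ $\exists{\pm}p\,\xi_n$, has
\[
m(\theta)\ge\frac{2\cdot3^n}{n+1}.
\]
\end{theorem}

\begin{proof}
Let $\delta_i=\Dm(p\wedge x_i)$, $\eta=\bigwedge_{i=1}^n(y_i\lr\delta_i)$, and
\[
\xi_n=\bigwedge_{i=1}^n(\delta_i\to x_i)\ \wedge\ \Dm(p\wedge s\wedge\eta)\ \wedge\ \Dm(p\wedge\ol s\wedge\eta).
\]
There are $3^n$ pairs $(R,S)$ with $R\subseteq S\subseteq\{1,\dots,n\}$. Choose $k$ such that the set $I$ of pairs with $|R|=k$ has at least $3^n/(n+1)$ elements. For $\pi=(R,S)\in I$, put
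\[
t_\pi=\{x_i\mid i\in R\},\qquad a_{\pi,0}=t_\pi\cup\{y_i\mid i\in S\},\qquad a_{\pi,1}=a_{\pi,0}\cup\{s\}.
\]
Let $U$ be the set of all $a_{\pi,b}$, and let $C$ be the set of all valuations over the atoms $x_i,y_i,s$. As $p$ is false throughout, the quantifiers $\exists p$ and $\exists{\pm}p$ agree on the models used below. For nonempty $A\subseteq U$, we claim:
\begin{enumerate}
\item[(a)] if $a_{\pi,0},a_{\pi,1}\in A$, then $(t_\pi,A,C)\vDash\theta$;
\item[(b)] if $(t_\pi,A,C)\vDash\theta$, then $a_{\pi',0},a_{\pi',1}\in A$ for some $\pi'\in I$.
\end{enumerate}

For (a), let $\pi=(R,S)$. Add $a_{\pi,0}\cup\{p\}$ and $a_{\pi,1}\cup\{p\}$ to both $A$ and $C$, and add $\{x_i\mid i\in S\}\cup\{p\}$ to~$C$. The new model is $\ge_p(t_\pi,A,C)$. In it, $\delta_i$ holds at the root iff $i\in R$, and in the cluster iff $i\in S$. Hence it satisfies~$\xi_n$.

For (b), take $(t',A',C')\ge_p(t_\pi,A,C)$ satisfying $\xi_n$, and let $a,a'\in A'$ witness the last two conjuncts. Then $a\setminus\{p\}$ and $a'\setminus\{p\}$ belong to $A$ and differ on~$s$. By the first conjunct, their $x$-atoms lie in~$t_\pi$. Each has $k$ such atoms, so they have the same ones. By $\eta$, they also have the same $y$-atoms. This proves~(b).

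Let $\Dm\alpha_1,\dots,\Dm\alpha_r$ be the formulas counted by $m(\theta)$, and put $U_j=\{a\in U\mid(a,C,C)\vDash\alpha_j\}$. The value of $\theta$ in $(t_\pi,A,C)$ depends only on $\pi$ and on which $U_j$ meet~$A$. For $g\colon I\to\{0,1\}$, let $A_g=\{a_{\pi,g(\pi)}\mid\pi\in I\}$. By~(b), $\theta$ is false in $(t_\pi,A_g,C)$. By~(a), it becomes true when $a_{\pi,1-g(\pi)}$ is added to~$A_g$. Thus, each of the $|I|$ elements of $U\setminus A_g$ belongs to some $U_j$ disjoint from~$A_g$, and
\[
|I|\le\sum_{j:\ U_j\cap A_g=\emptyset}|U_j|.
\]
For uniformly random $g$, the probability that $U_j\cap A_g=\emptyset$ is at most $2^{-|U_j|}$. Taking expectations gives $|I|\le\sum_j|U_j|\,2^{-|U_j|}\le r/2$.\qed
\end{proof}

By Lemma~\ref{lem:sem}(3), these two theorems, and duality, the worst-case size of $\forall\ell\,\phi$ and of $\exists\ell\,\phi$ is $b_\Lg^{m(\phi)}$, up to a factor polynomial in~$|\phi|$.

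\section{Nested Interpolants}\label{sec:two}

Nested interpolants of $\phi$ use only literals of $\phi$. The following routine lemma, proved in the Appendix, therefore bounds their required length by $2^{2^{O(|\phi|)}}$, however many quantifiers are applied.

\begin{lemma}\label{lem:table}
Every formula $\theta$ in $k$ atoms has an equivalent $\theta'$ of length $2^{O(2^k)}$ with $\Lit(\theta')\subseteq\Lit(\theta)$.
\end{lemma}

To show that two quantifiers already force a double exponential, we need translations between formulas and Boolean circuits. Circuits have binary $\wedge$- and $\vee$-gates, negation gates, and constants. They are \emph{monotone} iff they have no negation gates. The \emph{code} of a model $(t,A,C)$ over $k$ given atoms consists of the characteristic vectors of $t$, $A$, and~$C$. It has $k+2^{k+1}$ bits.

\begin{lemma}\label{lem:up}
Let $\theta$ be a formula in $k$ atoms. If a circuit with $g$ gates computes the value of $\theta$ from the code of any\/ $\Lg$-model over these atoms, then $\theta$ has an equivalent of size $O(g+(k+1)2^k)$ in these atoms.
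\end{lemma}

\begin{proof}
Let $\tau_a$ be the conjunction of $k$ literals that describes the valuation~$a$. The bits of the code are the values of the atoms, of the formulas $\Dm\tau_a$, and of the formulas $\Dm\Dm\tau_a$. Push the negations of the circuit to its inputs, which at most doubles it, and substitute these formulas for the inputs.\qed
\end{proof}

\begin{definition}[Input models]\label{def:input}
Fix an atom $e$ and distinct valuations $a_0,\dots,a_{K-1}$ that do not contain~$e$. For $w\in\{0,1\}^K$, let $a_i^w$ be $a_i\cup\{e\}$ if $w_i=1$, and $a_i$ otherwise. Put $C_w=\{a_i^w\mid i<K\}$ and $\M_w=(a_0^w,C_w,C_w)$. A formula $\theta$ defines the Boolean function $f_\theta$ with $f_\theta(w)=1$ iff $\M_w\vDash\theta$.
\end{definition}

Each $\M_w$ is an $\mathsf{S5}$-model, so $\Lg$-equivalent formulas define the same function.

\begin{lemma}\label{lem:down}
\begin{enumerate}
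\item The function $f_\theta$ has a circuit with at most $K|\theta|$ gates, which is monotone if $\theta$ is $\ol e$-free.
\item If $\theta$ is $\ol e$-free and $K\le2^k$, then $f_\theta$ has a monotone Boolean formula with at most $2^{k+1}\|\theta\|^{k+2}$ occurrences of variables.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For each subformula of $\theta$, compute its values in the $K$ models $(a_i^w,C_w,C_w)$. The value of $e$ is $w_i$, the value of $\ol e$ is its negation, and all other literals are constant. A conjunction or disjunction costs $K$ gates. A modal formula has the same value for all~$i$, which is a conjunction or disjunction of $K$ values computed earlier. It costs $K-1$ gates.

(2) We use the identity behind monotone formula balancing~\cite{Weg}. Put $D=2^{k+1}$. For a modal subformula $\mu$, let $T(\mu)$ be the least number of variable occurrences in a monotone Boolean formula that expresses $C_w\vDash\mu$. We prove $T(\mu)\le D\|\mu\|^{k+2}$ by induction.

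Let $\mu$ be $\Dm\alpha$ or $\Box\alpha$. Let $\mu_1,\dots,\mu_r$ be the occurrences of maximal modal subformulas in $\alpha$, with $\mu_1$ longest, and let $h$ be the number of literal occurrences outside them. If $r=0$, then $T(\mu)\le Kh$. Otherwise, expand $\mu$ into a disjunction or conjunction of $K$ copies of~$\alpha$. Evaluate literals as in~(1), replace $\mu_2,\dots,\mu_r$ by optimal formulas, and replace $\mu_1$ by a constant~$b$. Call the result $F(b)$. By monotonicity, $\mu$ has the value of $F(0)\vee(\mu_1\wedge F(1))$. Hence
\[
T(\mu)\le T(\mu_1)+D\Bigl(h+\sum_{j\ge2}T(\mu_j)\Bigr).
\]
For $j\ge2$ we have $\|\mu_j\|\le\|\mu\|/2$, so the induction hypothesis gives $T(\mu_j)\le\|\mu_j\|\,\|\mu\|^{k+1}$. It also gives $T(\mu_1)\le D\|\mu_1\|\,\|\mu\|^{k+1}$. Therefore
\[
T(\mu)\le D\|\mu\|^{k+1}\Bigl(h+\sum_{j\ge1}\|\mu_j\|\Bigr)\le D\|\mu\|^{k+2}.
\]
The bound for $\theta$ follows by summing over the occurrences of its maximal modal subformulas and of the literals outside them.\qed
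\end{proof}

There are $2N^3$ equations $z_i+z_j+z_k=b$ over $\mathbb F_2$ with $0\le i,j,k<N$ and $b\in\{0,1\}$. The monotone function $\mathrm{XOR}_N$ takes the characteristic vector of a set of such equations and returns $1$ iff the set has no solution.

\begin{theorem}[\cite{GKRS}]\label{thm:gkrs}
There is $\varepsilon>0$ such that, for all sufficiently large~$N$, every monotone circuit for\/ $\mathrm{XOR}_N$ has at least $2^{N^\varepsilon}$ gates.
\end{theorem}

We now define the hard formulas. Let $N=2^n$ and $X=\{x^j_i\mid1\le j\le3,\ 1\le i\le n\}$. For a valuation $a$, let $a[j]$ be the number whose binary digits are the values of $x^j_1,\dots,x^j_n$ in~$a$. Let $\mathrm{Eq}(a)$ be the equation $z_{a[1]}+z_{a[2]}+z_{a[3]}=b$, where $b=1$ iff $s\in a$. The atom $e$ will mark the equations of a system, $q$ will store an assignment, and $p$ will point to one equation. Put
\begin{align}
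\nu_j&=\Dm\Bigl(q\wedge\bigwedge_{i=1}^n\bigl(x^1_i\lr\Dm(p\wedge x^j_i)\bigr)\Bigr)\qquad(j=1,2,3),\notag\\
\phi_n&=\Dm\Bigl(e\wedge\bigwedge_{y\in X}\bigl(y\lr\Dm(p\wedge y)\bigr)\wedge(\nu_1\oplus\nu_2\oplus\nu_3\oplus s)\Bigr).\label{eq:phi}
\end{align}
The formula $\phi_n$ is $\ol e$-free and has length $O(n)$.

To describe its interpolants on arbitrary models, we associate three objects with $\M=(t,A,C)$:
\begin{itemize}
\item the \emph{pointer} $G(\M)=\bigcup\{a\cap X\mid a\in C,\ p\in a\}$;
\item the \emph{assignment} $z(\M)\in\{0,1\}^N$, whose $k$th bit is $1$ iff some $a\in C$ has $q\in a$ and $a[1]=k$;
\item the \emph{system} $\mathrm{Sys}(\M)=\{\mathrm{Eq}(a)\mid a\in A,\ e\in a,\ G(\M)\subseteq a\}$.
\end{itemize}

\begin{lemma}\label{lem:xor}
An\/ $\Lg$-model $\M$ satisfies\/ $\forall q\,\exists p\,\phi_n$ iff\/ $\mathrm{Sys}(\M)$ has no solution $z$ with $z\le z(\M)$ coordinatewise.
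\end{lemma}

\begin{proof}
For $y\in X$, we have $C\vDash\Dm(p\wedge y)$ iff $y\in G(\M)$. Hence $C\vDash\nu_j$ iff the bit of $z(\M)$ with index $G(\M)[j]$ is~$1$. It follows that $\M\vDash\phi_n$ iff there is $a\in A$ such that
\begin{equation}\label{eq:wit}
e\in a,\qquad a\cap X=G(\M),\qquad z(\M)\text{ violates }\mathrm{Eq}(a).
\end{equation}

\emph{The existential quantifier.} We show that $\M\vDash\exists p\,\phi_n$ iff $z(\M)$ violates an equation of $\mathrm{Sys}(\M)$. Suppose that $\N\ge_p\M$ satisfies $\phi_n$, with witness $a'$ as in~\eqref{eq:wit}. Then $z(\N)=z(\M)$ and $G(\M)\subseteq G(\N)\subseteq a'$. Some $a\in A$ agrees with $a'$ except possibly on~$p$. So $\mathrm{Eq}(a)$ belongs to $\mathrm{Sys}(\M)$ and is violated by $z(\M)$.

Conversely, suppose that $a\in A$ contributes a violated equation to $\mathrm{Sys}(\M)$. Add $a\cup\{p\}$ to both $A$ and~$C$. This gives an $\Lg$-model $\N\ge_p\M$ with $z(\N)=z(\M)$ and $G(\N)=a\cap X$. By~\eqref{eq:wit}, it satisfies~$\phi_n$.

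\emph{The universal quantifier.} If $\N\le_q\M$, then $\mathrm{Sys}(\N)=\mathrm{Sys}(\M)$ and $z(\N)\le z(\M)$. Every $z\le z(\M)$ arises as $z(\N)$ for such an $\Lg$-model: delete $q$ from each valuation $a$ of $\M$, including the root, for which $z_{a[1]}=0$. The claim follows from Lemma~\ref{lem:sem}(2).\qed
\end{proof}

\begin{theorem}\label{thm:two}
Let\/ $\Lg$ be any of the six logics, and let\/ $\Phi_n$ be either\/ $\forall q\,\exists p\,\phi_n$ or\/ $\forall{\pm}q\,\exists{\pm}p\,\phi_n$.
\begin{enumerate}
\item The least size of an $\ol e$-free equivalent of\/ $\Phi_n$ is $2^{2^{\Theta(n)}}$. In particular, $|\Phi_n|\ge2^{2^{\Omega(n)}}$, however the two uniform Lyndon interpolants are chosen.
\item The least size of an arbitrary equivalent of\/ $\Phi_n$ is $2^{\Theta(n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that every valuation of $\M$ contains $q$ and none contains~$p$. Then the models $\le_q\M$ are exactly the models $\le_{\pm q}\M$. In each such $\N$ the atom $p$ is false throughout, so the models $\ge_p\N$ are exactly the models $\ge_{\pm p}\N$. Thus, the two versions of $\Phi_n$ agree on~$\M$. As the second contains neither atom, it is equivalent to the result of substituting $\top$ for $q$ and $\bot$ for $p$ in the first.

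(1) Apply Def.~\ref{def:input} to the $K=2N^3$ valuations $a\cup\{q\}$ with $a\subseteq X\cup\{s\}$. Then $G(\M_w)$ is empty, $z(\M_w)$ consists of ones, and $\mathrm{Sys}(\M_w)$ is the system with characteristic vector~$w$. By Lemma~\ref{lem:xor}, every equivalent $\theta$ of $\Phi_n$ has $f_\theta=\mathrm{XOR}_N$. If $\theta$ is $\ol e$-free, then Lemma~\ref{lem:down}(1) and Theorem~\ref{thm:gkrs} give, for large~$n$,
\[
|\theta|\ge\frac{2^{N^\varepsilon}}{2N^3}=2^{2^{\varepsilon n}-3n-1}.
\]
By Def.~\ref{def:int}, $\Phi_n$ itself is $\ol e$-free. The upper bound is Lemma~\ref{lem:table}.

(2) Consider the first version of $\Phi_n$. By Lemma~\ref{lem:xor}, it holds in $\M$ iff the linear system
\[
\mathrm{Sys}(\M)\cup\{z_k=0\mid z(\M)_k=0\}
\]
is unsolvable. Gaussian elimination decides this in time polynomial in the length of the code of $\M$ over the $3n+4$ atoms of~$\phi_n$. So there is a circuit of size $2^{O(n)}$, and Lemma~\ref{lem:up} applies. The bound for the second version follows by substitution.

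For the lower bound, let $\theta$ be any equivalent of $\Phi_n$. Since $\Phi_n$ is $\ol e$-free, $\exists\ol e\,\theta$ is an $\ol e$-free equivalent of~$\Phi_n$. By Lemma~\ref{lem:sem}(3), it can be chosen of size $2^{O(|\theta|)}$. Now~(1) gives $|\theta|\ge2^{\Omega(n)}$.\qed
\end{proof}

Without the Lyndon condition, the existence of a superexponential example with a fixed number of quantifier blocks is exactly an open problem of complexity theory.

\begin{theorem}\label{thm:barrier}
Fix\/ $\Lg$ and $d\ge2$. The following are equivalent.
\begin{enumerate}
\item $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\item For all formulas $\phi$, quantifiers $Q_i\in\{\forall,\exists\}$, and sets $Y_i$ of atoms of~$\phi$, the formula $Q_1{\pm}Y_1\cdots Q_d{\pm}Y_d\,\phi$ has an equivalent of size $2^{O(|\phi|)}$ in the remaining atoms of~$\phi$, with no condition on polarities.
\end{enumerate}
\end{theorem}

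\begin{proof}
Assume (1). Then the whole polynomial hierarchy has polynomial-size circuits~\cite{KL}. In Lemma~\ref{lem:sem}(2) it suffices to quantify over models in the atoms of~$\phi$. Being an $\Lg$-model, the literal order, and the truth of $\phi$ are decidable in polynomial time from $\phi$ and the codes. So evaluating the quantified formula, given $\phi$, the prefix, and the code of a model, lies in the polynomial hierarchy. These inputs have length $2^{O(|\phi|)}$. Fix $\phi$ and the prefix in the corresponding circuit, apply Lemma~\ref{lem:up}, and substitute $\bot$ for the quantified atoms.

Assume (2). In~\eqref{eq:phi}, replace $\nu_1\oplus\nu_2\oplus\nu_3\oplus s$ by $(\nu_1\wedge\nu_2\wedge\nu_3)\vee(\ol{\nu_1}\wedge\ol{\nu_2}\wedge\ol{\nu_3})$, obtaining~$\phi_n'$. The proof of Lemma~\ref{lem:xor} applies unchanged if $\mathrm{Eq}(a)$ is read as ``$z_{a[1]},z_{a[2]},z_{a[3]}$ are not all equal''. On the input models from the proof of Theorem~\ref{thm:two}, the formula $\forall{\pm}q\,\exists{\pm}p\,\phi'_n$ thus says that the hypergraph described by $w$ is not $2$-colourable. Pad the prefix with empty blocks if $d>2$. By~(2) and Lemma~\ref{lem:down}(1), this property has circuits of size $2N^3\cdot2^{O(n)}=N^{O(1)}$. Since $2$-colourability of hypergraphs with edges of size at most three is NP-complete~\cite{Lov}, (1) follows.\qed
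\end{proof}

Finally, we compare nested interpolation with the brute-force bound of Lemma~\ref{lem:table} in terms of the number of remaining atoms. Here we measure length and allow blocks of quantifiers.

\begin{theorem}[\cite{PR}]\label{thm:pr}
There are $c>0$ and a family in\/ $\mathrm{NP}$ of monotone functions $f_K\colon\{0,1\}^K\to\{0,1\}$ such that, for infinitely many~$K$, every monotone Boolean formula for $f_K$ has at least $2^{cK}$ occurrences of variables.
\end{theorem}

\begin{theorem}\label{thm:blocks}
For infinitely many $k$ there are an $\ol e$-free formula $\psi_k$ of length $k^{O(1)}$ and sets $Y,Z$ of atoms with the following properties. The only atoms of $\psi_k$ outside $Y\cup Z$ are $x_1,\dots,x_k,e$. In each of the six logics, every $\ol e$-free equivalent of\/ $\exists{\pm}Y\,\forall{\pm}Z\,\psi_k$ has length $2^{\Omega(2^k/k)}$.
\end{theorem}

\begin{proof}
Take $K$ as in Theorem~\ref{thm:pr}, and let $k=\lceil\log_2K\rceil$. We use the succinct form of the Cook--Levin reduction (see~\cite[Ch.~20]{Pap}). It gives a number $d$ with $k\le d=O(k)$ and a 3-CNF $F$ in variables $z_0,\dots,z_{2^d-1}$ such that:
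\begin{itemize}
\item $f_K(w)=1$ iff $F$ has a satisfying assignment whose first $K$ bits are $w$;
\item a circuit of size $k^{O(1)}$ decides whether three given indices and signs describe a clause of~$F$.
\end{itemize}

Let $Z$ consist of atoms $g^j_1,\dots,g^j_d$ for the $j$th index (most significant digit first), atoms $s_j$ for the $j$th sign (true for positive), and one atom for each gate of this circuit. Let $\sigma$ be a propositional formula over $Z$ saying that all gates are computed correctly and the output is~$1$. Let $\lambda$ say that the first index is less than~$K$. Both can be written in length $k^{O(1)}$. Obtain $\hat\sigma$ and $\hat\lambda$ by substituting $\Dm u$ for each $u\in Z$. With $Y=\{q,y_1,\dots,y_d\}$, put
\begin{align*}
\rho_j&=\Dm\Bigl(q\wedge\bigwedge_{i=1}^d(y_i\lr\Dm g^j_i)\Bigr),\qquad
\iota=\Dm\Bigl(e\wedge\bigwedge_{i=1}^k(x_i\lr\Dm g^1_{d-k+i})\Bigr),\\
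\psi_k&=\Dm\Bigl(\bigl(\hat\sigma\to\bigvee_{j=1}^3(\rho_j\lr\Dm s_j)\bigr)\wedge\bigl((\hat\lambda\wedge\rho_1)\to\iota\bigr)\Bigr).
\end{align*}
This formula is $\ol e$-free and has length $k^{O(1)}$.

Apply Def.~\ref{def:input}, with $a_i$ the binary code of $i$ in $x_1,\dots,x_k$. An $\Lg$-model $\N\ge_{\pm Y}\M_w$ determines an assignment $z$, where $z_i=1$ iff some valuation in its cluster contains $q$ and codes $i$ in $y_1,\dots,y_d$. Every assignment arises in this way from an $\mathsf{S5}$-model: for each $i$ with $z_i=1$, add to $C_w$ the union of $a_0^w$, $\{q\}$, and the $y$-code of~$i$.

Passing from $\N$ to an $\Lg$-model $\N'\le_{\pm Z}\N$ does not change~$z$. It can give the formulas $\Dm u$, for $u\in Z$, arbitrary values in the cluster, since each $u$ can be made true everywhere or false everywhere. In the cluster of $\N'$, the formula $\rho_j$ gives the bit of $z$ at the $j$th index. If $\hat\lambda$ holds, then $\iota$ gives the bit of $w$ at the first index. The cluster is nonempty, so $\psi_k$ holds in $\N'$ iff the formula under its outer diamond holds in the cluster. Consequently, $\N\vDash\forall{\pm}Z\,\psi_k$ iff $z$ satisfies $F$ and $z_i\le w_i$ for all $i<K$.

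Thus, $\M_w\vDash\exists{\pm}Y\,\forall{\pm}Z\,\psi_k$ iff $f_K(w')=1$ for some $w'\le w$. By monotonicity, this means $f_K(w)=1$. For an $\ol e$-free equivalent~$\theta$, Lemma~\ref{lem:down}(2) gives
\[
2^{k+1}\|\theta\|^{k+2}\ge2^{cK}>2^{c2^{k-1}},
\]
so $\log_2\|\theta\|=\Omega(2^k/k)$.\qed
\end{proof}

\section{Conclusion}

We have found limits on any algorithm for uniform Lyndon interpolation in the six logics of~\cite{GJK}. In the worst case, one literal costs $2^m$ with one layer and $3^m$ with two, up to polynomial factors. This is the same division of the logics that~\cite{GJK} anticipates for the syntactic proofs. Two literals under opposite quantifiers can cost a double exponential, and no longer prefix requires more than $2^{2^{O(n)}}$.

Two quantitative questions remain. The bounds of Theorem~\ref{thm:blocks} and Lemma~\ref{lem:table} differ by a factor of $k$ in the exponent. Also, the formulas of Theorem~\ref{thm:pos} have linear size but not linear length, and we do not know whether a gap of $2^{\Omega(n)}$ occurs for monotone formulas of length~$O(n)$.

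\appendix
\section{Appendix}

We prove the two lemmas that supply the semantics of the quantifiers and the upper bounds.

\begin{proof}[of Lemma~\ref{lem:sem}]
(1) Use induction on $\theta$, for arbitrary models. The case of literals is the definition of~$\le_\Lambda$, and the Boolean cases are immediate. For the modal cases, let $(t,A,C)\le_\Lambda(t',A',C')$. Each element of $A$ or $A'$ belongs to a pair $a\le_\Lambda a'$ in $A\times A'$, and for such a pair $(a,C,C)\le_\Lambda(a',C',C')$.

For (2) and (3) it suffices to treat $\exists$, by duality and because $\le_{\ol\Lambda}$ is the converse of~$\le_\Lambda$.

\smallskip\noindent\emph{Propositional formulas.} For propositional $\alpha$ there is a propositional $\E\alpha$ with $\Lit(\E\alpha)\subseteq\Lit(\alpha)\setminus\Lambda$ such that
\[
u\vDash\E\alpha\quad\text{iff}\quad v\vDash\alpha\text{ for some }v\ge_\Lambda u.
\]
To obtain it, distribute $\alpha$ into a disjunction of distinct consistent conjunctions of literals, and delete the literals in~$\Lambda$. With $k$ atoms, there are at most $3^k$ disjuncts. If $\Lambda=\{\ell\}$, we use instead
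\begin{equation}\label{eq:shannon}
\E\alpha=\alpha[\ell:=\top,\ \ol\ell:=\bot]\vee\alpha[\ell:=\bot],
\end{equation}
where the second replacement leaves $\ol\ell$ untouched. If $\ell$ is false in~$u$, the two disjuncts give the values of $\alpha$ in the two valuations above~$u$. If $\ell$ is true in~$u$, the first disjunct gives the value of $\alpha$ in $u$, and the second implies the first in~$u$.

\smallskip\noindent\emph{Types.} Let $S$ be the set of modal subformulas of~$\phi$. The \emph{type} of $\M=(t,A,C)$ is the pair $(r,c)$, where $r=\{\mu\in S\mid\M\vDash\mu\}$ and $c=\{\mu\in S\mid C\vDash\mu\}$. Since $\M\vDash\Dm\alpha$ implies $C\vDash\Dm\alpha$, there are at most $3^{m(\phi)}$ types. For the one-layer logics $r=c$, and there are at most $2^{m(\phi)}$.

For a subformula $\psi$ of $\phi$ and $r\subseteq S$, obtain $\psi^r$ by replacing each maximal modal subformula by $\top$ if it is in $r$, and by $\bot$ otherwise. For a type $(r,c)$, put $\beta=\bigwedge_{\Box\alpha\in r}\alpha^c$ and $\gamma=\bigwedge_{\Box\alpha\in c}\alpha^c$. Every box formula in $c$ is in $r$, so $\beta$ implies~$\gamma$. Define
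\[
\theta_{r,c}=\E(\phi^r)\wedge\Box\E\beta\wedge\!\!\bigwedge_{\Dm\alpha\in r}\!\!\Dm\E(\beta\wedge\alpha^c)\wedge\Box\Box\E\gamma\wedge\!\!\bigwedge_{\Dm\alpha\in c}\!\!\Dm\Dm\E(\gamma\wedge\alpha^c).
\]
For $\mathsf{KB5}$ and $\mathsf{S5}$, replace the first conjunct by $\E(\phi^r\wedge\gamma)\vee(\Box\bot\wedge\E(\phi^r))$. Let $\theta$ be the disjunction of the $\theta_{r,c}$ over all types of $\Lg$-models. Then $\Lit(\theta)\subseteq\Lit(\phi)\setminus\Lambda$.

\smallskip\noindent\emph{Correctness.} We show that $\M\vDash\theta$ iff some $\Lg$-model $\N\ge_\Lambda\M$ satisfies~$\phi$.

An $\Lg$-model $\N$ of $\phi$ with type $(r,c)$ satisfies $\theta_{r,c}$. Indeed, its root satisfies $\phi^r$, each subformula $\alpha$ has the value of $\alpha^c$ in its cluster, and every propositional formula implies its $\E$-image. For $\mathsf{KB5}$ and $\mathsf{S5}$, either the cluster is empty or it contains the root, which then satisfies~$\gamma$. By~(1), every $\M\le_\Lambda\N$ satisfies~$\theta$.

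Conversely, let $\M=(t,A,C)$ be an $\Lg$-model of $\theta_{r,c}$. Choose $t'\ge_\Lambda t$ satisfying~$\phi^r$. For $\mathsf{KB5}$ and $\mathsf{S5}$ with $C\ne\emptyset$, choose it to satisfy $\gamma$ as well. Put
\begin{align*}
A'&=\{v\mid v\vDash\beta\text{ and }v\ge_\Lambda a\text{ for some }a\in A\},\\
C'&=\{v\mid v\vDash\gamma\text{ and }v\ge_\Lambda a\text{ for some }a\in C\}.
\end{align*}
These sets are finite, and $A'\subseteq C'$. The two box conjuncts give $A\le_\Lambda A'$ and $C\le_\Lambda C'$, so emptiness and nonemptiness are preserved. For the one-layer logics, $A=C$ and $\beta=\gamma$, whence $A'=C'$. For $\mathsf{KB5}$ and $\mathsf{S5}$ with $C\ne\emptyset$, we have $t'\in C'$. Hence $\N=(t',A',C')$ is an $\Lg$-model with $\N\ge_\Lambda\M$.

By induction on subformulas $\psi$ of $\phi$, if $v\vDash\psi^c$, then $(v,C',C')\vDash\psi$. For $\Box\alpha\in c$, use that all members of $C'$ satisfy $\alpha^c$. For $\Dm\alpha\in c$, the last conjunct of $\theta_{r,c}$ provides a member of $C'$ that satisfies~$\alpha^c$. The remaining cases are immediate. In the same way, the definition of $A'$ and the third conjunct now show that $\N$ satisfies every formula in~$r$. Since $t'\vDash\phi^r$, we conclude that $\N\vDash\phi$.

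Taking $\N=\M$ in the equivalence just proved gives $\vdash_\Lg\phi\to\theta$. If $\psi$ is $\Lambda$-free and $\vdash_\Lg\phi\to\psi$, then every $\Lg$-model of $\theta$ lies below a model of $\psi$, and so satisfies $\psi$ by~(1). Thus $\theta$ is a post-interpolant, which proves~(2).

\smallskip\noindent\emph{Size.} For a fixed type, the formulas to which $\E$ is applied have $O(|\phi|)$ subformulas altogether. Hence $|\theta_{r,c}|\le2^{O(|\phi|)}$ in general, and $|\theta_{r,c}|=O(|\phi|)$ when \eqref{eq:shannon} is used. There are at most $b_\Lg^{m(\phi)}$ types, which proves~(3).\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:table}]
Consider only models over the $k$ atoms of~$\theta$. Let $\Lambda$ be the set of literals over these atoms that do not occur in~$\theta$. For a valuation $a$, let $\kappa_a$ be the conjunction of the literals in $\Lit(\theta)$ that are true in~$a$. Then $u\vDash\kappa_a$ iff $u\le_\Lambda a$. For $\N=(t,A,C)$, put
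\[
\kappa_\N=\kappa_t\wedge\Box\bigvee_{a\in A}\kappa_a\wedge\bigwedge_{a\in A}\Dm\kappa_a\wedge\Box\Box\bigvee_{a\in C}\kappa_a\wedge\bigwedge_{a\in C}\Dm\Dm\kappa_a.
\]
Then $\M\vDash\kappa_\N$ iff $\M\le_\Lambda\N$. By Lemma~\ref{lem:sem}(1), $\theta$ is equivalent to the disjunction of the $\kappa_\N$ over its $\Lg$-models~$\N$. There are at most $2^k3^{2^k}$ disjuncts, each of length $O((k+1)2^k)$.\qed
\end{proof}

\end{document}
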